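# A short proof of second-order sufficient conditions for state-constrained control of a quasilinear parabolic PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the second-order sufficient optimality conditions of Hoppe and Neitzel. These concern a tracking-type problem for a quasilinear parabolic PDE in two or three space dimensions, with a Tikhonov term, bounded box-constraints on the control, and state-constraints. One argument treats averaged-in-time state-constraints and, if the control operator maps $L^2$ into $L^2(I,L^p)$ with $p>d$, pointwise ones. It uses only the $W^{-1,p}$-theory of the equation. The pointwise result therefore extends to Gröger regular domains, mixed boundary conditions and nonsmooth coefficients, provided that the elliptic operator has optimal $W^{1,p}$-regularity. The abstract sufficiency theorem of Hoppe and Neitzel is recovered as well.

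## 1. Introduction

This paper concerns second-order sufficient optimality conditions (SSCs) for state-constrained optimal control of the equation $\partial_ty-\nabla\cdot\xi(y)\mu\nabla y=Bu$. Hoppe and Neitzel [17] showed that the first-order necessary conditions (FONs), together with positivity of the Hessian of the Lagrangian on a critical cone, imply quadratic growth in an $L^2$-neighborhood. They did so for an abstract problem [17, Theorem 3.2], for averaged-in-time state-constraints with rough data [17, Theorem 4.8], and for pointwise state-constraints with smooth data and purely time-dependent controls [17, Theorem 5.12]. We prove all three statements.

SSCs without two-norm gap were put into an abstract framework by Casas and Tröltzsch [9]. For semilinear equations with pointwise state-constraints we refer to [7, 8, 13, 18], and for reaction-diffusion systems to [6]. The quasilinear equation was solved for rough data in [19], and its control without state-constraints was analyzed in [4, 5].

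The main difficulty is that directions lie only in $L^2$, while pointwise constraints require continuous linearized states and produce an adjoint state of low integrability. In [17] this is resolved by $W^{2,p}$-regularity of the state, continuous dependence in that topology, and nonautonomous maximal regularity on $L^p$, obtained from $\mathcal R$-sectoriality and the Acquistapace–Terreni condition. Extension and continuity properties of two derivatives of the control-to-state map are then checked. A simpler approach to improved maximal regularity was later given in [16]; it reaches $L^p$ when solutions of the elliptic problem are Lipschitz continuous.

We avoid improved regularity altogether, by means of two observations. First, subtracting the solution of an *autonomous* equation from the linearized state turns a right-hand side in $L^2(I,L^p)$ into one in $L^s(I,W_D^{-1,p})$, where the basic theory applies. Second, the difference quotients of the states satisfy an exact equation, which yields both their convergence and the second-order expansion of the Lagrangian. No second derivative of the control-to-state map is needed.

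Both devices have precedents. Removing a rough forcing term by an auxiliary linear equation is familiar from stochastic PDEs, see e.g. [12]. Second-order expansions without a twice differentiable control-to-state map are used for a nonsmooth elliptic problem in [11]. Our abstract step is a shortened form of the contradiction argument of [7, 9, 13, 17]; the substantial simplification lies in the PDE part.

Section 2 contains the setting and all results that we use without proof. In Section 3 we prove a growth criterion and deduce the abstract theorem. Section 4 deals with the linearized equation, and Section 5 with SSCs for both types of state-constraints.

**Notation.** We put $I=(0,T)$ and $Q=I\times\Omega$, and omit $\Omega$ from function spaces. A subscript $D$ indicates homogeneous Dirichlet conditions on $\Gamma_D$. We abbreviate $V=W_D^{1,p}$ and $X=W_D^{-1,p}=(W_D^{1,p'})^*$, where $p'$ is the conjugate exponent. For a vector field $F$ in $L^p$, the functional $\nabla\cdot F\in X$ is $\psi\mapsto-\int_\Omega F\cdot\nabla\psi$. Compact embeddings are written $\hookrightarrow_c$, and $c$ is a generic constant.

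## 2. Problem setting and prerequisites

We state the control problem and then list the facts on which the proof rests.

### 2.1. Model problem and assumptions

The problem is

$$\min_{u\in U_{\rm ad},\ Py\in C}\ J(y,u):=\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\gamma2\|u\|_{L^2(\Lambda)}^2\quad\text{subject to (SE)},\tag{OCP}$$

$$\partial_ty-\nabla\cdot\xi(y)\mu\nabla y=Bu,\qquad y(0)=y_0.\tag{SE}$$

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain, $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The set $\Omega\cup\Gamma_N$ is Gröger regular with volume-preserving charts.
2. $\xi\in C^2(\mathbb R)$ is bounded, $\xi\ge\xi_\bullet>0$, and $\xi''$ is locally Lipschitz. The matrix function $\mu\in L^\infty(\Omega,\mathbb R^{d\times d})$ is uniformly coercive with constant $\mu_\bullet>0$.
3. $p\in(d,4)$ is such that $-\nabla\cdot\mu\nabla+1\colon V\to X$ is an isomorphism. In the *smooth case*, where $\partial\Omega$ is $C^{1,1}$, $\Gamma_N=\emptyset$ and $\mu$ is Lipschitz, this property is automatic and any $p\in(d,\infty)$ is allowed. We fix $s\in(2,\infty)$ with
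$$\frac1s<\kappa:=\frac12\Big(1-\frac dp\Big).$$
4. $\Lambda$ is a measure space with $L^s(\Lambda)\hookrightarrow L^2(\Lambda)$, and $U_{\rm ad}=\{u\in L^s(\Lambda):u_a\le u\le u_b\}$ with $u_a,u_b\in L^\infty(\Lambda)$. The linear operator $B$ is bounded $L^s(\Lambda)\to L^s(I,X)$ and $L^2(\Lambda)\to L^2(I,X)$. Finally, $\gamma>0$, $y_0\in(X,V)_{1-1/s,s}$ and $y_d\in L^\infty(I,L^2)$.

**Assumption 2.2.** We have $C=\{z\in Z:y_a\le z\le y_b\}$ with $y_a\in Z\cup\{-\infty\}$ and $y_b\in Z\cup\{+\infty\}$, and one of the following holds.

- **(av)** *Averaged-in-time constraints:* $Z=C(\overline\Omega)$ and $Py=\int_Iy(t)\,dt$.
- **(pw)** *Pointwise constraints:* $Z=C(\overline Q)$, $Py=y$, and $B$ is bounded $L^2(\Lambda)\to L^2(I,L^p)$.

**Example 2.3.** Case (av) contains the setting of [17, Theorem 4.8], where the embedding $L^s(\Lambda)\hookrightarrow L^2(\Lambda)$ is used tacitly. The setting of [17, Theorem 5.12] is the smooth case of (pw), with a more regular $y_0$, $\Lambda=I\times\{1,\dots,m\}$, and $Bu=\sum_iu_ib_i$ for fixed $b_i\in L^p$.

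### 2.2. Known results

For $r\in(1,s]$ let $E_r=W^{1,r}(I,X)\cap L^r(I,V)$, and let $E_r^0$ be the subspace of functions vanishing at $t=0$. Besides textbook analysis we use the following four facts, valid under Assumption 2.1. Facts of this kind are already needed to formulate (OCP) and its FONs.

**(F1)** For $u\in L^s(\Lambda)$, equation (SE) has a unique solution $S(u)\in E_s$. See [19, Theorem 5.3, Corollary 5.8] and [4, Proposition 3.5], and [5, Theorem 2.1] for the smooth case.

**(F2)** If $a\in C(\overline Q)$ is strictly positive, then $\partial_t-\nabla\cdot a\mu\nabla\colon E_r^0\to L^r(I,X)$ is an isomorphism [19, Lemma 5.5]. This combines autonomous maximal regularity [2, Theorem 11.5], the fact that the elliptic operators have domain $V$ ([14, Lemma 6.2], or [3] in the smooth case), and [1, Theorem 7.1]. A term $+1$ in the operator is removed by multiplying solutions by $e^t$. In particular, $A:=-\nabla\cdot\mu\nabla$, with domain $V$, is the negative generator of an analytic semigroup on $X$.

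**(F3)** The complex interpolation space $[X,V]_{1/2}$ equals $L^p$. See [15] or [16, Lemma 2.3].

**(F4)** (Aubin–Lions–Simon lemma [20, Corollary 8].) Let $W$ be a Banach space with $V\hookrightarrow_cW\hookrightarrow X$ and $\|\cdot\|_W\le c\|\cdot\|_V^{1-\theta}\|\cdot\|_X^\theta$ for some $\theta\in(0,1)$. If $a,b\in(1,\infty)$, $q\in[1,\infty]$ and $\frac1q>\frac{1-\theta}a-\frac\theta{b'}$, then
$$L^a(I,V)\cap W^{1,b}(I,X)\hookrightarrow_cL^q(I,W).$$
For $q=\infty$ the target may be replaced by $C(\overline I,W)$.

By the Gagliardo–Nirenberg inequality and (F3),
$$\|\psi\|_{C(\overline\Omega)}\le c\|\psi\|_V^{d/p}\|\psi\|_{L^p}^{1-d/p}\le c\|\psi\|_V^{1-\kappa}\|\psi\|_X^\kappa,$$
so (F4) applies with $W=C(\overline\Omega)$ and $\theta=\kappa$. Define $q$ by $\frac1q=\frac1r-\frac1s$ and set
$$M_r:=L^q(I,C(\overline\Omega))\ \text{ for }r<s,\qquad M_s:=C(\overline Q),\qquad Y_r:=L^r(I,V)\cap M_r.$$
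Since $1/s<\kappa$, we obtain

$$E_r\hookrightarrow_cM_r,\qquad L^{2s}(I,V)\cap W^{1,2}(I,X)\hookrightarrow_cC(\overline Q).\tag{2.1}$$

## 3. An abstract growth criterion

This section is independent of the PDE. Let $U$ be a Hilbert space and $Z$ a Banach space, let $K\subset U$ and $C\subset Z$ be convex, and let $j\colon K\to\mathbb R$ and $g\colon K\to Z$. We consider

$$\min j(u)\quad\text{subject to }u\in K,\ g(u)\in C.\tag{P}$$

Fix a feasible $\bar u$, and suppose that $\ell\in U^*$, $D\in\mathcal L(U,Z)$ and $\bar\lambda\in Z^*$ satisfy

$$\ell(u-\bar u)+\langle\bar\lambda,D(u-\bar u)\rangle\ge0\quad\forall u\in K,\qquad\langle\bar\lambda,z-g(\bar u)\rangle\le0\quad\forall z\in C.\tag{3.1}$$

Here $\ell$ and $D$ play the roles of $j'(\bar u)$ and $g'(\bar u)$. Let $\mathcal T_K$ be the closure of $[0,\infty)(K-\bar u)$ in $U$, and $\mathcal T_C$ the closure of $[0,\infty)(C-g(\bar u))$ in $Z$. Both cones are convex, hence weakly closed. The critical cone is
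$$\mathcal C:=\{v\in\mathcal T_K:\ \ell v=0,\ \langle\bar\lambda,Dv\rangle=0,\ Dv\in\mathcal T_C\}.$$

A *test sequence with direction $v$* is a sequence $u_k=\bar u+\rho_kv_k\in K$ with $0<\rho_k\to0$, $\|v_k\|_U=1$ and $v_k\rightharpoonup v$. For such a sequence put $d_k:=(g(u_k)-g(\bar u))/\rho_k$, and define $R_k\in\mathbb R$ by

$$\frac{j(u_k)-j(\bar u)}{\rho_k}=\big[\ell v_k+\langle\bar\lambda,Dv_k\rangle\big]+\big[-\langle\bar\lambda,d_k\rangle\big]+\frac{\rho_k}2R_k.\tag{3.2}$$

Thus $R_k$ is the second-order difference quotient of the Lagrangian $j+\langle\bar\lambda,g\rangle$.

**Lemma 3.1.** *Let (3.1) hold and let $H\colon U\to\mathbb R$ be positive on $\mathcal C\setminus\{0\}$. Suppose that every test sequence, with direction $v$, satisfies*

$$d_k\rightharpoonup Dv,\qquad\liminf R_k\ge H(v),\qquad\liminf R_k>0\ \text{ if }v=0.\tag{3.3}$$

*Then there are $\epsilon,\delta>0$ such that*

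$$j(u)\ge j(\bar u)+\frac\delta2\|u-\bar u\|_U^2\quad\text{for all feasible }u\text{ with }\|u-\bar u\|_U\le\epsilon.\tag{3.4}$$

The last requirement in (3.3) is a non-degeneracy condition in the spirit of [9, 10].

*Proof.* Otherwise there are feasible $u_k$ with $0<\rho_k:=\|u_k-\bar u\|_U\le1/k$ and $j(u_k)-j(\bar u)<\rho_k^2/(2k)$. After passing to a subsequence, they form a test sequence with some direction $v$. The left-hand side of (3.2) is less than $\rho_k/(2k)$, and both brackets are nonnegative by (3.1). Hence $R_k<1/k$, and (3.3) gives $v\ne0$ and $H(v)\le0$.

By (3.3), the sequence $(R_k)$ is also bounded below, so both brackets in (3.2) tend to zero. This means $\langle\bar\lambda,Dv\rangle=0$ and $\ell v=0$. Moreover, $v_k\in\mathcal T_K$ and $d_k\in\mathcal T_C$ imply $v\in\mathcal T_K$ and $Dv\in\mathcal T_C$. So $v\in\mathcal C\setminus\{0\}$, which contradicts $H(v)\le0$. $\square$

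The next statement is [17, Theorem 3.2], without its hypothesis $j'(u_k)v_k\to j'(\bar u)v$.

**Theorem 3.2.** *Let $U_\infty\hookrightarrow U$ be a Banach space containing $K$. Let $j$ and $g$ be twice continuously differentiable on a $U_\infty$-open neighborhood of $K$, with derivatives that extend to bounded linear and bilinear maps on $U$. Suppose that whenever $u_k\in K$, $u_k\to\bar u$ in $U$ and $v_k\rightharpoonup v$ in $U$, we have:*

1. *$j''(\bar u)v^2\le\liminf j''(u_k)v_k^2$;*
2. *if $v=0$, then $\gamma_0\liminf\|v_k\|_U^2\le\liminf j''(u_k)v_k^2$ for some $\gamma_0>0$;*
3. *$g'(u_k)v_k\rightharpoonup g'(\bar u)v$ and $g''(u_k)v_k^2\rightharpoonup g''(\bar u)v^2$ in $Z$.*

*If (3.1) holds with $\ell=j'(\bar u)$ and $D=g'(\bar u)$, and if $H(v):=j''(\bar u)v^2+\langle\bar\lambda,g''(\bar u)v^2\rangle$ is positive on $\mathcal C\setminus\{0\}$, then (3.4) holds for some $\epsilon,\delta>0$.*

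*Proof.* Take a test sequence and $\psi\in Z^*$. The mean value theorem for $\langle\psi,g\rangle$ and Taylor's formula for $j+\langle\bar\lambda,g\rangle$ give points $\tilde u_k,\hat u_k$ on the segment $[\bar u,u_k]\subset K$ with
$$\langle\psi,d_k\rangle=\langle\psi,g'(\tilde u_k)v_k\rangle,\qquad R_k=j''(\hat u_k)v_k^2+\langle\bar\lambda,g''(\hat u_k)v_k^2\rangle.$$
These points tend to $\bar u$ in $U$. Hence 1–3 imply (3.3), and Lemma 3.1 applies. $\square$

For (OCP) we will verify (3.3) directly, which takes less work than verifying 1–3.

## 4. Regularity for the linearized state equation

Let Assumption 2.1 hold. Fix $\bar u\in L^s(\Lambda)$ and $\bar y=S(\bar u)\in E_s\subset C(\overline Q)$. The linearized operator is
$$L:=\partial_t+\mathcal A,\qquad\mathcal Az:=-\nabla\cdot\mu\big(\xi(\bar y)\nabla z+\xi'(\bar y)z\nabla\bar y\big).$$
Since $\nabla\bar y\in L^s(I,L^p)$, Hölder's inequality gives, for $r\in(1,s]$,

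$$\|z\nabla\bar y\|_{L^r(I,L^p)}\le c\|z\|_{M_r},\qquad\|\mathcal Az\|_{L^r(I,X)}\le c\|z\|_{Y_r}.\tag{4.1}$$

### 4.1. Right-hand sides in $L^r(I,X)$

The following lemma is known [4, Proposition 4.4]. We include a proof by the Fredholm alternative.

**Lemma 4.1.** *Under Assumption 2.1, $L\colon E_r^0\to L^r(I,X)$ is an isomorphism for every $r\in(1,s]$.*

*Proof.* By (2.1) and (4.1), $L$ is a compact perturbation of the isomorphism in (F2) with $a=\xi(\bar y)$. It is therefore Fredholm of index zero.

Let $r\ge2$ and $Lz=0$. Testing with $z$ and using the inequalities of Hölder, Gagliardo–Nirenberg and Young, we find
$$\begin{aligned}\frac12\frac d{dt}\|z\|_{L^2}^2+\xi_\bullet\mu_\bullet\|\nabla z\|_{L^2}^2&\le c\|\nabla\bar y\|_{L^p}\|z\|_{L^2}^{1-d/p}\|z\|_{W^{1,2}}^{1+d/p}\\&\le\xi_\bullet\mu_\bullet\|z\|_{W^{1,2}}^2+c\|\nabla\bar y\|_{L^p}^{1/\kappa}\|z\|_{L^2}^2.\end{aligned}$$
As $1/\kappa<s$, Gronwall's lemma gives $z=0$. So $L$ is injective, hence bijective.

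For $r<2$, the range of $L$ is closed and contains the dense subspace $L^2(I,X)$. So $L$ is surjective, hence bijective. $\square$

The inverses for different $r$ are consistent, and we denote them by $G$. Because $E_s\hookrightarrow C(\overline Q)$, the left-hand side of (SE) is a $C^1$-map $\bar y+E_s^0\to L^s(I,X)$, with derivative $L$ at $\bar y$. By the inverse function theorem and uniqueness in (F1), $S\colon L^s(\Lambda)\to E_s$ is differentiable, and in particular continuous, at $\bar u$. Its derivative is
$$S'(\bar u)v=z_v:=GBv.$$
The last expression is defined for all $v\in L^2(\Lambda)$.

### 4.2. Right-hand sides in $L^2(I,L^p)$

The next lemma trades spatial regularity of the right-hand side for time integrability. It is the only additional estimate required for pointwise constraints.

**Lemma 4.2.** *Under Assumption 2.1, $G$ maps $L^2(I,L^p)$ boundedly into $Y_s$ and compactly into $C(\overline Q)$.*

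*Proof.* For $0<t\le T$, analyticity gives $\|e^{-tA}\|_{\mathcal L(X,V)}\le c/t$ and $\|e^{-tA}\|_{\mathcal L(V,V)}\le c$. By (F3),
$$\|e^{-tA}\|_{\mathcal L(L^p,V)}\le ct^{-1/2}.$$
Given $f\in L^2(I,L^p)$, let $\eta\in E_2^0$ solve $\partial_t\eta+A\eta=f$, so that $\eta(t)=\int_0^te^{-(t-\tau)A}f(\tau)\,d\tau$. The function $t^{-1/2}$ belongs to $L^{2s/(s+1)}(I)$. Young's convolution inequality and (F2) thus yield
$$\|\eta\|_{L^{2s}(I,V)}+\|\eta\|_{W^{1,2}(I,X)}\le c\|f\|_{L^2(I,L^p)}.$$
By (2.1), the map $f\mapsto\eta$ has both asserted properties.

Now $f=L\eta+A\eta-\mathcal A\eta$, that is,
$$Gf=\eta+G(A\eta-\mathcal A\eta).$$
By (4.1) and Lemma 4.1 with $r=s$, the last term has $E_s$-norm at most $c\|\eta\|_{Y_s}$. By (2.1), it has both properties too. $\square$

## 5. SSCs for averaged-in-time and pointwise state-constraints

We now treat both cases of Assumption 2.2 together. They differ only in two exponents:
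$$(r,\sigma):=(2,s)\ \text{ in case (av)},\qquad(r,\sigma):=(s,s')\ \text{ in case (pw)}.$$
With $\frac1q=\frac1r-\frac1s$ as before, in both cases $P\colon M_r\to Z$ is bounded, $M_r\hookrightarrow L^2(Q)$, and

$$\frac1r+\frac1q+\frac1\sigma=1.\tag{5.1}$$

Furthermore,

$$v\mapsto z_v\ \text{ is bounded }L^2(\Lambda)\to Y_r\ \text{ and compact }L^2(\Lambda)\to M_r.\tag{5.2}$$

This follows from Lemma 4.1 and (2.1) in case (av), and from Lemma 4.2 in case (pw).

We regard (OCP) as problem (P) with $U=L^2(\Lambda)$, $K=U_{\rm ad}$, $j(u)=J(S(u),u)$ and $g=PS$. For a feasible $\bar u$ we set
$$\ell v:=\int_Q(\bar y-y_d)z_v+\gamma\int_\Lambda\bar uv,\qquad Dv:=Pz_v.$$
Both maps are bounded on $L^2(\Lambda)$ by (5.2).

### 5.1. Difference quotients of the state

**Lemma 5.1.** *Let Assumptions 2.1 and 2.2 hold. Let $u_k=\bar u+\rho_kv_k$ be a test sequence with direction $v$, and put $w_k:=(S(u_k)-\bar y)/\rho_k\in E_s^0$. Then $w_k\to z_v$ in $M_r$, and*

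$$Lw_k=Bv_k+\rho_k\nabla\cdot(w_kF_k)\tag{5.3}$$

*with vector fields $F_k$ such that*
$$F_k\rightharpoonup\mu\Big(\xi'(\bar y)\nabla z_v+\tfrac12\xi''(\bar y)z_v\nabla\bar y\Big)\quad\text{in }L^r(I,L^p).$$

*Proof.* As $U_{\rm ad}$ is bounded in $L^\infty(\Lambda)$, we have $\|u_k-\bar u\|_{L^s(\Lambda)}^s\le c\rho_k^2\to0$. Hence $y_k:=S(u_k)\to\bar y$ uniformly on $\overline Q$. By Taylor's formula,
$$\xi(y_k)=\xi(\bar y)+\rho_k\alpha_kw_k=\xi(\bar y)+\rho_k\xi'(\bar y)w_k+\rho_k^2\beta_kw_k^2,$$
where $\alpha_k\to\xi'(\bar y)$ and $\beta_k\to\frac12\xi''(\bar y)$ in $C(\overline Q)$. Insert these two expansions, in this order, into the two terms on the right of
$$\xi(y_k)\nabla y_k-\xi(\bar y)\nabla\bar y=\rho_k\xi(y_k)\nabla w_k+(\xi(y_k)-\xi(\bar y))\nabla\bar y.$$
Subtracting the state equations then gives (5.3) with
$$F_k:=\mu(\alpha_k\nabla w_k+\beta_kw_k\nabla\bar y).$$

By (4.1), $\|F_k\|_{L^r(I,L^p)}\le c\|w_k\|_{Y_r}$. We apply $G\colon L^r(I,X)\to E_r^0\hookrightarrow Y_r$ to (5.3) and use $\rho_kw_k=y_k-\bar y$ to get
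$$\|w_k-z_{v_k}\|_{Y_r}\le c\|y_k-\bar y\|_{C(\overline Q)}\|w_k\|_{Y_r}=o(1)\|w_k\|_{Y_r}.$$
Since $(z_{v_k})$ is bounded in $Y_r$ by (5.2), so is $(w_k)$, and $w_k-z_{v_k}\to0$ in $Y_r$. Using (5.2) again, we conclude that $w_k\to z_v$ in $M_r$ and $w_k\rightharpoonup z_v$ in $L^r(I,V)$. Together with (4.1), this gives the limit of $F_k$. $\square$

### 5.2. SSCs

Let $\bar\lambda\in Z^*$. By Lemma 4.1, the functional $f\mapsto\int_Q(\bar y-y_d)Gf+\langle\bar\lambda,PGf\rangle$ is bounded on $L^{\sigma'}(I,X)$. Indeed, $G$ maps this space into $L^{s'}(I,C(\overline\Omega))$ in case (av), and into $C(\overline Q)$ in case (pw). The functional is therefore represented by the *adjoint state* $\bar\varphi\in L^\sigma(I,W_D^{1,p'})$, which is characterized by

$$\langle Lz,\bar\varphi\rangle=\int_Q(\bar y-y_d)z+\langle\bar\lambda,Pz\rangle\qquad\forall z\in E_s^0.\tag{5.4}$$

This is the sense in which the adjoint equation is understood in [17]. The FONs read

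$$\langle B^*\bar\varphi+\gamma\bar u,u-\bar u\rangle\ge0\quad\forall u\in U_{\rm ad},\qquad\langle\bar\lambda,z-P\bar y\rangle\le0\quad\forall z\in C.\tag{5.5}$$

The second condition holds in particular if $\bar\lambda^+$ is supported in $\{P\bar y=y_b\}$ and $\bar\lambda^-$ in $\{P\bar y=y_a\}$, which is the form used in [17, Theorem 4.8].

The critical cone $C_{\bar u,\bar\lambda}$ of [17] consists of all $v\in L^2(\Lambda)$ with
$$\begin{gathered}\ell v=0,\qquad\langle\bar\lambda,Pz_v\rangle=0,\\Pz_v\ge0\ \text{ on }\{P\bar y=y_a\},\qquad Pz_v\le0\ \text{ on }\{P\bar y=y_b\},\\v\ge0\ \text{ a.e. on }\{\bar u=u_a\},\qquad v\le0\ \text{ a.e. on }\{\bar u=u_b\}.\end{gathered}$$
There, $\ell v$ is written as $\int_\Lambda(\gamma\bar u+B^*\hat p)v$ with $\hat p=G^*(\bar y-y_d)$.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold. Let $\bar u\in U_{\rm ad}$, $\bar y=S(\bar u)$ and $\bar\lambda\in Z^*$ satisfy $P\bar y\in C$ and (5.5). Suppose that*
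$$H(v):=\gamma\|v\|_{L^2(\Lambda)}^2+\int_Q\Big[\big(1-\xi''(\bar y)\mu\nabla\bar y\cdot\nabla\bar\varphi\big)z_v^2-2\xi'(\bar y)z_v\,\mu\nabla z_v\cdot\nabla\bar\varphi\Big]>0$$
*for all $v\in C_{\bar u,\bar\lambda}\setminus\{0\}$. Then there are $\epsilon,\delta>0$ such that*
$$j(u)\ge j(\bar u)+\frac\delta2\|u-\bar u\|_{L^2(\Lambda)}^2$$
*for all $u\in U_{\rm ad}$ with $PS(u)\in C$ and $\|u-\bar u\|_{L^2(\Lambda)}\le\epsilon$. In particular, $\bar u$ is a strict $L^2(\Lambda)$-local solution of (OCP).*

*Proof.* We apply Lemma 3.1. By (4.1), (5.1) and (5.2), $H$ is finite on $L^2(\Lambda)$. For $v\in L^s(\Lambda)$, taking $z=z_v$ in (5.4) gives

$$\langle B^*\bar\varphi+\gamma\bar u,v\rangle=\ell v+\langle\bar\lambda,Dv\rangle,\tag{5.6}$$

so (5.5) is (3.1). The sign conditions above hold on $U_{\rm ad}-\bar u$ and $C-P\bar y$, respectively, and are preserved under positive scaling and limits. Hence $\mathcal C\subset C_{\bar u,\bar\lambda}$.

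It remains to check (3.3) for a test sequence with direction $v$. Lemma 5.1 gives $d_k=Pw_k\to Dv$. Since $J$ is quadratic and $\|v_k\|_{L^2(\Lambda)}=1$,
$$\frac{j(u_k)-j(\bar u)}{\rho_k}=\int_Q(\bar y-y_d)w_k+\gamma\int_\Lambda\bar uv_k+\frac{\rho_k}2\big(\gamma+\|w_k\|_{L^2(Q)}^2\big).$$
Taking $z=w_k$ in (5.4) and using (5.3), we have
$$\int_Q(\bar y-y_d)w_k=\langle B^*\bar\varphi,v_k\rangle-\langle\bar\lambda,d_k\rangle-\rho_k\int_Qw_kF_k\cdot\nabla\bar\varphi.$$
In view of (5.6), comparison with (3.2) yields
$$R_k=\gamma+\|w_k\|_{L^2(Q)}^2-2\int_QF_k\cdot(w_k\nabla\bar\varphi).$$
By Lemma 5.1 and (5.1), $w_k\to z_v$ in $L^2(Q)$ and $w_k\nabla\bar\varphi\to z_v\nabla\bar\varphi$ in $L^{r'}(I,L^{p'})$, while $F_k$ converges weakly in $L^r(I,L^p)$. Inserting its limit, we obtain
$$R_k\to H(v)+\gamma\big(1-\|v\|_{L^2(\Lambda)}^2\big).$$
This limit is at least $H(v)$, because $\|v\|_{L^2(\Lambda)}\le1$, and it equals $\gamma>0$ if $v=0$. This proves (3.3). $\square$

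**Remark 5.3.** By Example 2.3, Theorem 5.2 contains [17, Theorems 4.8 and 5.12], with the same critical cones and quadratic forms. It also shows that the second of these holds in the rough setting of the first, as long as $b_i\in L^p$. The $C^{1,1}$-boundary, the pure Dirichlet conditions, the Lipschitz continuity of $\mu$ and the additional regularity of $y_0$ are then not needed. As in [17], fully distributed controls and boundary controls are not covered in the pointwise case, since their control operators do not map $L^2(\Lambda)$ into $L^2(I,L^p)$.
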